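# Distribution of Mutual Information for Arbitrarily Sparse Tables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a Dirichlet posterior, the mutual information $I$ of an $r\times s$ table is a random variable. The known approximations to its variance, skewness and kurtosis are expansions for a fixed table whose counts all grow. We give results for all tables and all Dirichlet priors, with constants independent of $r$, $s$ and the counts. We determine the variance $\sigma^2$ up to an absolute factor in closed form and bound all cumulants. We prove that the first $k$ moments determine the density of $I$ up to an $L^1$ error $C_k\varepsilon^{k-1}$. Here $\varepsilon=O(\log n/(n\sigma))$ for every table with $n\sigma\ge1$, and $\varepsilon=O(n^{-1/2})$ in the classical regime. We also approximate tail probabilities with small relative error. For the uniform and Jeffreys priors we give a necessary and sufficient condition on the counts for $I$ to be asymptotically Gaussian.

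## 1 Introduction

Structure learning and feature selection often rest on the posterior probability that the mutual information of two variables exceeds a threshold [Kle99, HZ05]. Hutter [Hut01] computed the exact posterior mean of $I$, and its second, third and fourth central moments up to $O(n^{-3})$. He proposed fitting a density to these moments and suggested that further moments would give further accuracy. Hutter and Zaffalon [HZ05] extended the approach to incomplete data. Wolpert and Wolf [WW95] found the exact mean independently, and gave the exact second moment as an infinite series.

The expansions in [Hut01, HZ05] require well-filled cells, and no error bound is given for the fitted density. Gaussian approximations of the whole Dirichlet vector [BG09, Oui21, FGRS22] also need every count to be large. In a large table, however, many cells are empty. The Dirichlet vector is then far from Gaussian, and the variance formula of [Hut01] can be wrong by a constant factor (Section 8). Results on the sampling distribution of plug-in statistics, for sparse [Mor75] or fixed [Mar26] tables, concern a different random variable.

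Our aim is to approximate $p(I|\mathbf n)$ to every order, with proven error and with no lower bound on the cell counts. Section 2 fixes notation, and Section 3 states the results. Section 4 treats the variance, Section 5 the higher cumulants, Section 6 the density, and Section 7 the tails. Section 8 determines the range of validity.

## 2 Mutual Information and Information Density

Let $\pi=(\pi_{ij})$ be Dirichlet distributed with real parameters $n_{ij}\ge0$, the sums of observed and prior counts. We write $a=(i,j)$ for a cell and discard cells with $n_a=0$. Let $N$ be the number of remaining cells, $n=\sum_a n_a$, and $\hat\pi_a=n_a/n$.

Every cell lies in four *blocks*: itself, its row, its column, and the whole table. We give them the signs $+,-,-,+$, write $\sum^\pm$ for signed sums over blocks, and put $x_B=\sum_{a\in B}x_a$. The information density $\ell$ and the mutual information are

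$$\ell_a(x)=\sum_{B\ni a}\nolimits^{\pm}\log x_B,\qquad I=\sum_a\pi_a\ell_a(\pi),\qquad\text{and}\quad|\ell_a(\pi)|\le\log\frac1{\pi_a}.\tag{1}$$

Let $\mu$, $\sigma^2$ and $\kappa_k$ be the mean, variance and cumulants of $I$. We assume throughout that $n\ge1$ and $\sigma>0$. Put $W=(I-\mu)/\sigma$ and $\lambda_k=\kappa_k/\sigma^k$. As a non-constant analytic function of $\pi$, the variable $W$ has a density $p_W$. Define

$$g_a=\ell_a-\mu,\qquad V_k=E\sum_a\pi_a|g_a|^k.\tag{2}$$

Our expansion parameter is

$$\varepsilon=\frac b{\sqrt v},\qquad v=nV_2,\qquad b=\min\{b'\ge1:\ V_k\le k!\,b'^{\,k-2}V_2\text{ for all }k\ge3\}.\tag{3}$$

The letters $c,C$ denote positive constants that never depend on the table. As a subscript, $c$ denotes a cell.

We use the representation $\pi=X/S$. Here the $X_a\sim\mathrm{Gamma}(n_a)$ are independent, and $S=\sum_aX_a$ is independent of $\pi$. Let $E^a$ denote expectation with $n_a$ raised by one, so that $E[X_aH]=n_aE^a[H]$. The function

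$$F=S(I-\mu)=\sum\nolimits_B^\pm X_B\log X_B-\mu S$$

satisfies $EF=0$, $\mathrm{Var}\,F=n(n+1)\sigma^2$ and $\partial_aF=g_a$.

With $|\nabla H|^2=\sum_aX_a(\partial_aH)^2$, we have the standard Poincaré inequalities [BGL14, AS94]

$$\mathrm{Var}\,H\le E|\nabla H|^2,\qquad\|H-EH\|_p\le C_p\big\||\nabla H|\big\|_p\quad(p=2,4,8,\dots).\tag{4}$$

They hold for all positive shape parameters. In one variable, with $X'$ an independent copy of $X$, Cauchy–Schwarz gives $\mathrm{Var}\,H\le\frac12E[(X-X')\int_{X'}^XH'^2]=E[XH'^2]$, and this tensorizes. The second inequality follows inductively by applying the first to $|H-EH|^{p/2}$.

## 3 Results for $I$ for Arbitrary Tables

Let $\psi$ be the digamma function and $\bar\ell_a=\sum^\pm_{B\ni a}\psi(n_B+1)$. The exact mean is $\mu=\sum_a\hat\pi_a\bar\ell_a$ [Hut01, WW95]. Two further sums can be computed in time $O(rs)$:

$$A_1=\sum_an_a(\bar\ell_a-\mu)^2,\qquad A_2=\sum_an_aq_a,\tag{5}$$

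$$q_{ij}=\frac1{n_{ij}+1}-\frac1{n_{i+}+1}-\frac1{n_{+j}+1}-\frac1{n+1}+\frac{2(n_{ij}+1)}{(n_{i+}+1)(n_{+j}+1)}.$$

**Theorem 1 (variance and cumulants).** *For every table and every $k\ge2$,*

$$A_1+\tfrac12A_2\ \le\ n(n+1)\sigma^2\ \le\ v\ \le\ A_1+16A_2,\tag{6}$$

$$|\kappa_k|\ \le\ 2\,(k-1)!\,\Big(\frac{50}n\Big)^{k-1}\max\{V_2,V_k\}.\tag{7}$$

In particular $n^2\sigma^2\le v\le64n^2\sigma^2$. The orders $\kappa_k=O(n^{1-k})$ were found in [Hut01] for $k\le4$ and fixed $\hat\pi$. Inequality (7) covers all $k$ and has no remainder depending on the table.

Let $e_k$ be the Edgeworth approximation built from $\lambda_3,\dots,\lambda_k$. To obtain its Fourier transform, expand

$$e^{-t^2/2}\exp\sum_{j\ge3}\delta^{j-2}\lambda_j\frac{(it)^j}{j!}$$

formally up to order $\delta^{k-2}$ and set $\delta=1$. Thus $e_2$ is the standard Gaussian density. In terms of Hermite polynomials,

$$e_4=\Big(1+\frac{\lambda_3}6He_3+\frac{\lambda_4}{24}He_4+\frac{\lambda_3^2}{72}He_6\Big)e_2.$$

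**Theorem 2 (density).** *For each $k\ge2$ there is a constant $C_k$ such that, for every table,*

$$\int|p_W(w)-e_k(w)|\,dw\ \le\ C_k\,\varepsilon^{k-1}.\tag{8}$$

*If $n\sigma\ge1$, then*

$$\varepsilon\le\frac{14\log(en)}{n\sigma}.\tag{9}$$

**Theorem 3 (tails).** *Let $L=\log(enN)$. For every table and every $y>0$,*

$$P\big(|I-\mu|>C(\sigma\sqrt y+Ly/n)\big)\le2e^{-y}.\tag{10}$$

*If $L\le cn\sigma$ and $Z$ is standard Gaussian, then for $0\le x\le cn\sigma/L$,*

$$\Big|\log\frac{P(\pm W\ge x)}{P(Z\ge x)}\Big|\le C(1+x^3)\frac L{n\sigma}.\tag{11}$$

As in [Hut01], put $J=\sum_a\hat\pi_a\ell_a(\hat\pi)$ and $K=\sum_a\hat\pi_a\ell_a(\hat\pi)^2$. Let

$$\hat g_a=\ell_a(\hat\pi)-J,\qquad\hat b=1+\max_a|\hat g_a|,\qquad\hat v=(r-1)(s-1)+n(K-J^2).$$

**Theorem 4 (when $I$ is Gaussian).** *Let $r,s\ge2$ and all $n_{ij}\ge\frac12$. Then $c\hat v\le n^2\sigma^2\le C\hat v$ and $\varepsilon\le C\hat b/\sqrt{\hat v}$. Along any sequence of such tables, $W$ converges in law to a standard Gaussian if and only if $\hat b^2/\hat v\to0$. In that case it converges in total variation.*

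The hypothesis of Theorem 4 holds for every data set under the uniform or Jeffreys prior. For these priors the four-moment approximation $e_4$ therefore has error $O((rs)^{-3/2}\log^3n)$ whatever the data, even when almost all cells are empty. For fixed positive $\hat\pi$ with $K>J^2$, its error is $O(n^{-3/2})$.

## 4 Two-Sided Bounds for the Variance

The middle inequality of (6) is (4) applied to $F$.

**Lower bound.** The Laguerre polynomials

$$X_a-n_a,\qquad(X_a-n_a)(X_c-n_c)\ \ (a<c),\qquad X_a^2-2(n_a+1)X_a+n_a(n_a+1)$$

are orthogonal, with squared norms $n_a$, $n_an_c$ and $2n_a(n_a+1)$. Integration by parts shows that their inner products with $F$ are $E[X_a\partial_aF]=n_a(\bar\ell_a-\mu)$ and

$$E[X_aX_c\partial_a\partial_cF]=n_a(n_c+\delta_{ac})H_{ac},\qquad H_{ac}=\sum_{B\ni a,c}\nolimits^\pm\frac1{n_B+1}.$$

Expanding the square gives

$$\sum_c(n_c+\delta_{ac})H_{ac}^2=q_a.\tag{12}$$

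Bessel's inequality now yields $\mathrm{Var}\,F\ge A_1+\frac12A_2$.

**Upper bound.** Since $E^a\ell_a=\bar\ell_a$, we have $v=A_1+\sum_an_a\mathrm{Var}^a\ell_a$. For $a=(i,j)$ put

$$\alpha=n_a+1,\quad y=n_{i+}-n_a,\quad z=n_{+j}-n_a,\quad m=\alpha+y+z,\quad\nu=n+1,\quad\rho=\frac{yz}{(\alpha+y)(\alpha+z)}.$$

The identity $(\alpha+y)(\alpha+z)=\alpha m+yz$ gives

$$q_a=\rho\Big(\frac1\alpha-\frac1m\Big)+\Big(\frac1m-\frac1\nu\Big).$$

Take a cell $c\ne a$ in the row of $a$ and a cell $c'\ne a$ in its column. They share neither row nor column, so $H_{cc'}=1/\nu$. By (12), $A_2\ge2y_az_a/\nu^2$ for each $a$. Hence

$$\sum_an_a\,y_az_a/\nu^3\le\tfrac12A_2.\tag{13}$$

Under $E^a$, write $X_a+Y$ and $X_a+Z$ for the row and column sums, and put $M=X_a+Y+Z$. Then

$$\ell_a=\log\frac SM+\ell',\qquad\ell'=\log\frac{X_aM}{(X_a+Y)(X_a+Z)},$$

and the two summands are independent. For $t\ge1$, the series for the polygamma functions give $|\psi''(t)|\le3t^{-2}$ and $\psi'''(t)\le8t^{-3}$. So the first summand has variance $\psi'(m)-\psi'(\nu)\le3(1/m-1/\nu)$.

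If $yz=0$, then $\ell'=0$. Otherwise, recall that the logarithms of two nested Gamma sums have covariance $\psi'$ of the larger parameter. The only non-nested pair in $\ell'$ satisfies

$$\mathrm{Cov}\big(\log(X_a+Y),\log(X_a+Z)\big)=\psi'(m)+\mathrm{Cov}\big(\log(1-\tfrac ZM),\log(1-\tfrac YM)\big)\le\psi'(m).$$

To see the inequality, write $\frac ZM=(1-\frac YM)\frac Z{X_a+Z}$, with independent factors. The conditional mean of $\log(1-Z/M)$ is then increasing in $Y/M$, while $\log(1-Y/M)$ is decreasing. Consequently

$$\begin{aligned}\mathrm{Var}^a\ell'&\le\psi'(\alpha)-\psi'(\alpha+y)-\psi'(\alpha+z)+\psi'(m)\\&\le\int_0^y\!\!\int_0^z\frac{8\,dt\,dt'}{(\alpha+t+t')^3}=4\rho\Big(\frac1\alpha+\frac1m\Big).\end{aligned}$$

Thus $\mathrm{Var}^a\ell_a\le4q_a+8\rho/m$. Next, $(\alpha+y)(\alpha+z)\ge\alpha m$ and $yz\le m^2/4$ imply

$$\frac\rho m-\frac{yz}{m^3}\le\frac\rho m\Big(1-\frac\alpha m\Big)\le\rho\Big(\frac1\alpha-\frac1m\Big),\qquad\frac{yz}{m^3}-\frac{yz}{\nu^3}\le\frac1m-\frac1\nu.$$

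Adding these inequalities gives

$$\rho/m\le q_a+yz/\nu^3.\tag{14}$$

So $\mathrm{Var}^a\ell_a\le12q_a+8yz/\nu^3$. Summing with (13) gives $v\le A_1+16A_2$, which completes (6). ∎

## 5 Cumulants of All Orders

To prove (7), we realize the exponentially tilted posterior as a random rescaling of the untilted one, analytic in the tilt. Expanding a Langevin equation in a parameter is an idea of Parisi and Wu [PW81], and complex parameters appear in [Par83]. For discrete spin systems, Markov chains and couplings are related to analyticity in [LWYY24, SS26]. In our setting every operator in the expansion is a contraction on every $L^p$, which removes all dependence on the table.

**Smoothing.** Fix $0<\eta<1$ and let $\Lambda_{ca}=(1-\eta)\delta_{ca}+\eta/N$. Put $I^\eta=I(\Lambda\pi)$, with mean $\mu^\eta$ and cumulants $\kappa_k^\eta$. Let

$$g^\eta_c=\ell_c(\Lambda\pi)-\mu^\eta,\qquad V_k^\eta=E\sum_c(\Lambda\pi)_c|g_c^\eta|^k.$$

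By (1), $|g^\eta|\le2\log(N/\eta)$. Also by (1), the function $\sum_a\pi_a|\ell_a(\pi)-\mu|^k$ is continuous in $(\pi,\mu)$ up to the boundary of the simplex. Hence $\kappa_k^\eta\to\kappa_k$ and $V_k^\eta\to V_k$ as $\eta\to0$. It suffices to prove (7) for the smoothed quantities.

**Tilting.** Regard $f=I^\eta-\mu^\eta$ as a function of $x\in(0,\infty)^N$, homogeneous of degree zero. For real $z$ let $U_z=Se^{-zf}$. Let $\nu_z$ be the probability measure with density proportional to $e^{-U_z}\prod_ax_a^{n_a-1}$.

Integrating over $S$ shows that the normalizing constant is $e^{\mathcal K(z)}\prod_a\Gamma(n_a)$, where $\mathcal K(z)=\log Ee^{nzf}$. We differentiate in $z$, and separately use $\partial_a(Sf)=\sum_c\Lambda_{ca}g_c^\eta$, to get

$$\mathcal K'(z)=\int Sfe^{-zf}d\nu_z,\qquad\partial_aU_z=e^{-zf}\Big(1+zf-z\sum_c\Lambda_{ca}g^\eta_c\Big).\tag{15}$$

**Rescaling.** Given $x$, draw a pair of cells $(a,c)$ with probability $\pi_a\Lambda_{ca}$. Let $P_0$ be the expectation over this pair. Let $P_1,\dots,P_4$ be the conditional expectations given $c$, the row of $c$, the column of $c$, and $a$, respectively.

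Replacing each $x_a$ by $\theta_ax_a$ multiplies $(\Lambda x)_B$ by the conditional mean of $\theta_a$ given $c\in B$. So the values of $g^\eta$, $f$ and $\partial_aU_z$ at the point $\theta x$ are

$$\begin{gathered}G=g^\eta+\log P_1\theta-\log P_2\theta-\log P_3\theta+\log P_0\theta,\\ \Phi=\frac{P_0(\theta G)}{P_0\theta},\qquad\Xi=e^{-z\Phi}(1+z\Phi-zP_4G).\end{gathered}\tag{16}$$

Write $\theta=1/(1+w)$. These formulas are analytic in complex $w$ with $\max_a|w_a|\le\frac14$. On this set $G$ and $\Phi$ are bounded uniformly in $x$. Choose $z_0>0$, depending on $\eta$ and $N$, so that $|\Xi-1|\le\frac18$ there for all complex $|z|\le z_0$.

**Coupling.** Let $X(t)$ be the stationary solution of

$$d\log X_a=(n_a-X_a)\,dt+\sqrt2\,d\beta_a,$$

with independent Brownian motions $\beta_a$. At each time its law is $\nu_0$. Along each path solve $\dot w_a=X_a(\Xi_a-1-w_a)$ with $w(0)=0$. Equivalently,

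$$w=R(\Xi-1),\qquad(Rh)_a(t)=\int_0^tX_a(t')\,e^{-\int_{t'}^tX_a}\,h_a(t')\,dt'.\tag{17}$$

The kernel of $R$ has mass at most one, so $|w_a|\le\frac18$. The solution therefore exists for all times and is analytic in $|z|<z_0$.

For real $z$, the process $X^z=\theta X$ satisfies

$$d\log X_a^z=\big(n_a-X_a^z\,\partial_aU_z(X^z)\big)dt+\sqrt2\,d\beta_a.$$

This is the Langevin diffusion for $\nu_z$ in the coordinates $y=\log x$. A Langevin diffusion for a smooth positive density $p$ with $y\cdot\nabla\log p(y)\le\mathrm{const}\,(1+|y|^2)$ converges to $p$ in total variation from every starting point [RT96, Theorem 2.1]. The condition holds here because $\frac78\le\partial_aU_z\le\frac98$.

Fix $T>0$. Let $\mathsf m$ be the probability measure on quadruples (path, $t\in[0,T]$, $a$, $c$) given by $X_a(t)\Lambda_{ca}\,dP\,dt/(nT)$. Since $S$ and $\pi$ are independent, $\int|g^\eta|^d\,d\mathsf m=V_d^\eta$. Put

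$$\Psi_T(z)=\int P_0(\theta G)\,e^{-z\Phi}\,d\mathsf m.\tag{18}$$

For real $z$, $n\Psi_T(z)$ is the time average of the expectation of $Sfe^{-zf}$ at $X^z(t)$. These variables are bounded by a multiple of $S(t)$, so they are uniformly integrable. By (15), $\Psi_T(z)\to\mathcal K'(z)/n$ as $T\to\infty$.

The functions $\Psi_T$ are analytic and uniformly bounded on $|z|<z_0$. By Vitali's theorem, the coefficient of $z^{k-1}$ in $\Psi_T$ tends to $n^{k-1}\kappa_k^\eta/(k-1)!$.

**Bounding the coefficients.** Each $P_i$ is a contraction on every $L^p(\mathsf m)$. So is $R$, acting on functions that do not depend on $c$. Indeed, in the time variable $\tau=\int_0^tX_a$ it is convolution with $e^{-\tau}1_{\tau>0}$.

Call a *monomial* any expression built from copies of $g^\eta$ by products and the operators $P_0,\dots,P_4,R$. Its *degree* is the number of copies. By Hölder's inequality and induction, a monomial $h$ of degree $d$ satisfies $\|h\|_p\le\|g^\eta\|_{pd}^d$ for all $p\ge1$. In particular $|\int h\,d\mathsf m|\le V_d^\eta$.

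Write $\theta=1+\vartheta$ and expand (16)–(18) in powers of $z$. By induction on $j$, the coefficient of $z^j$ in $w$ or $\vartheta$ is a linear combination of monomials of degrees $1,\dots,j$. In $G$, in $\Phi$ and in the integrand of (18), the degrees are $1,\dots,j+1$.

The degree-one part of that integrand is

$$P_0g^\eta+P_0(P_1-P_2-P_3+P_0)\vartheta^{(1)}=P_0g^\eta,$$

where $\vartheta^{(1)}$ is the degree-one part of $\vartheta$. This does not depend on $z$. Hence only degrees $2,\dots,k$ contribute to the coefficient of $z^{k-1}$. For these degrees $V_d^\eta\le\max\{V_2^\eta,V_k^\eta\}$, by log-convexity.

It remains to bound the sum of the absolute values of the numerical factors. Replace $g^\eta$ by $1$, each operator by the identity, and each scalar series by the series of its absolute coefficients. This gives the majorants

$$\bar\vartheta=\frac{\bar w}{1-\bar w},\qquad\bar G=1-4\log(1-\bar\vartheta),\qquad\bar\Phi=\frac{1+\bar\vartheta}{1-\bar\vartheta}\,\bar G,$$

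$$\bar w=e^{z\bar\Phi}(1+z\bar\Phi+z\bar G)-1.$$

Iterating from $\bar w=0$ produces series with non-negative coefficients, and each step fixes one more coefficient. At $z=1/50$, the bound $\bar w\le\frac18$ implies $\bar\vartheta\le\frac17$, $\bar G\le1.617$ and $\bar\Phi\le2.156$. The next iterate is then below $0.123<\frac18$. So these bounds hold for the full series.

The majorant $(1+\bar\vartheta)\bar Ge^{z\bar\Phi}$ of the integrand is therefore less than $2$ at $z=1/50$. Its coefficient of $z^{k-1}$ is at most $2\cdot50^{k-1}$. Letting $T\to\infty$ proves (7) for $I^\eta$, and letting $\eta\to0$ proves it for $I$. ∎

## 6 Approximation of the Density

In this section constants may depend on the fixed orders $k,d,j,p$.

**Proof of (9).** Draw $\pi$, and then a cell $a$ with probability $\pi_a$. Given $a$, the variable $\pi_a$ is $\mathrm{Beta}(n_a+1,n-n_a)$, which is stochastically larger than $\mathrm{Beta}(1,n)$. By (1), $P(|\ell_a|>y)\le ne^{-y}$.

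With $l=\log(en)$, it follows that $\mu\le l$ and that $P(|g_a|>y)\le e^{2l-y}\le e^{-y/2}/n$ for $y\ge6l$. Hence

$$V_k\le(6l)^{k-2}V_2+2^kk!/n.$$

So $b$ is always finite. If $n\sigma\ge1$, then $1/n\le V_2$ and $b\le6l+8\le14l$. This proves (9).

**Plan for (8).** Theorem 1 gives

$$|\lambda_j|\le(j!)^2(C\varepsilon)^{j-2}\qquad(j\ge3),\tag{19}$$

with $C$ absolute. Thus $\|e_k\|_1\le C(1+\varepsilon)^{k-2}$, and we may assume that $\varepsilon$ is below a small constant depending on $k$. Then $\|W\|_p\le C$ by (19). Also, $V_2^2\le V_4\le24b^2V_2$ gives $n\ge1/(24\varepsilon^2)$. So $S/n$ and $n/S$ are bounded in each of the finitely many $L^p$ norms used below.

The cumulants control the characteristic function $\varphi(t)=Ee^{itW}$ at low frequencies. At high frequencies we integrate by parts, as in Malliavin calculus (compare [BC16]). The weight $\tau$ below is of the Stein kernel type used in [NP09]. Bounding its fluctuations by a Poincaré inequality follows [Cha09].

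**An integration by parts formula.** Let $\Gamma_\alpha$ denote a $\mathrm{Gamma}(\alpha)$ variable. For $0<q<1$ put

$$Q_q^\alpha h(x)=E\,h\big((1-q)\Gamma_{\alpha+\xi}\big),\qquad\xi\sim\mathrm{Poisson}\Big(\frac{qx}{1-q}\Big).$$

This is the Laguerre semigroup at time $-\log q$ [BGL14]. It preserves $\mathrm{Gamma}(\alpha)$ and satisfies

$$q\,\partial_qQ_q^\alpha h=-\big(x\partial_x^2+(\alpha-x)\partial_x\big)Q_q^\alpha h,\qquad\partial_xQ_q^\alpha h=q\,Q_q^{\alpha+1}h'.$$

Define

$$\omega_\alpha(x)=\int_0^1(Q_q^{\alpha+1}\log)(x)\,dq=-1+\int_0^1E\psi(\alpha+1+\xi)\,dq.$$

With $h(x)=x\log x-x$ we have

$$(x-\alpha)\omega_\alpha-x\omega_\alpha'=h(x)-Eh(\Gamma_\alpha),\qquad|x^j\omega_\alpha^{(j)}(x)|\le(j-1)!\quad(j\ge1).\tag{20}$$

The identity follows by integrating $\partial_qQ_q^\alpha h$ over $q$. For the bound, note that $j$ derivatives in $x$ produce the factor $(q/(1-q))^j$ and the $j$-th forward difference of $\psi$. That difference has modulus at most $(j-1)!/((\xi+1)\cdots(\xi+j))$, whose mean is at most $(j-1)!/(E\xi)^j$.

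Now put

$$u_a=\sum_{B\ni a}\nolimits^\pm\omega_{n_B}(x_B)-\mu,\qquad D=\sum_au_ax_a\partial_a.$$

Summing (20) over blocks gives $\sum_a[(x_a-n_a)u_a-x_a\partial_au_a]=F$. Since $E[X_a\partial_aH]=E[(X_a-n_a)H]$, we obtain

$$E[DH]=E[FH].\tag{21}$$

No boundary terms arise. All functions used here, and their images under the $x_a\partial_a$, grow at most polynomially in $S$ and the $|\log x_a|$.

The kernels $Q_q^\alpha$ are additive in $(\alpha,x)$ under independent sums. So $u_a$ is the average over $q$ of $\bigotimes_cQ_q^{n_c+\delta_{ac}}$ applied to $g_a$. Jensen's inequality gives $E^a|u_a|^d\le E^a|g_a|^d$. Therefore

$$Z_d:=\sum_aX_a\big(|g_a|^d+|u_a|^d\big)\quad\text{satisfies}\quad EZ_d\le2nV_d\le Cvb^{d-2}\quad(d\ge2).$$

**Moment bounds.** Let $P$ stand for any of the $\pi$-weighted averages over the cell, row, column or table containing $a$. Write $\langle\cdot\rangle$ for the average over the table.

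In this section, monomials are built from copies of $g$ and $u$ by products, the operators $P$, and multiplication by the functions $((x\frac d{dx})^j\omega_{n_B})(x_B)$ with $j\ge1$. These multipliers are bounded, by (20). The degree again counts the copies.

For a vector $e$ let $D_e=\sum_ae_ax_a\partial_a$. Then $D_e\log x_B$ is the average of $e$ over $B$, and

$$D_e(Ph)=P(D_eh)+P(eh)-Pe\cdot Ph.$$

Hence $D_e$ maps a monomial of degree $d$ to a fixed linear combination of monomials with one copy of $e$ and either $d-1$ or $d$ other copies.

Note that $|\nabla H|$ is the supremum of $D_eH$ over $\sum_ax_ae_a^2=1$. We apply Hölder's inequality with respect to $\pi$, giving $e$ the exponent $2$. For a monomial $h$ of degree $d\ge2$ this yields

$$S|\langle h\rangle|\le CZ_d,\qquad|\nabla(S\langle h\rangle)|^2+S^2|\nabla\langle h\rangle|^2\le C(Z_{2d-2}+Z_{2d}).\tag{22}$$

For even $d$, (4) and (22) give $\|Z_d\|_{2p}\le EZ_d+C\|Z_{2d-2}+Z_{2d}\|_p^{1/2}$. Since $b\le\sqrt v$, induction over $p=1,2,4,\dots$ gives

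$$\|Z_d\|_p\le Cvb^{d-2}.\tag{23}$$

Cauchy–Schwarz extends this to odd $d\ge3$.

Let $\mathcal D=D/(n\sigma)$ and $\tau=\mathcal DW$. By (21), $E\tau=E[SW^2]/n=1$. Since $I-\mu=\langle g\rangle$ and $\langle Dg\rangle=0$,

$$\tau=\frac{\langle ug\rangle-\langle u\rangle\langle g\rangle}{n\sigma^2}.$$

Applying $D^j$ to the numerator produces averages of monomials of degrees $2,\dots,j+2$. From (4), (22), (23) and $v\le64n^2\sigma^2$ we get

$$\|\tau-1\|_p\le\frac{Cb\sqrt v}{n^2\sigma^2}\le C\varepsilon,\qquad\|\mathcal D^j\tau\|_p\le\frac{Cvb^j}{(n\sigma)^{j+2}}\le C.\tag{24}$$

**High frequencies.** Fix a smooth function $\chi$ with values in $[0,1]$, equal to $0$ on $(-\infty,\frac14]$ and to $1$ on $[\frac12,\infty)$. Let $\varphi_0(t)=E[e^{itW}\chi(\tau)]$. This is the Fourier transform of a function $p_0$ with $0\le p_0\le p_W$. By (24) and Markov's inequality, for every fixed $p$,

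$$\|p_W-p_0\|_1+\|\varphi-\varphi_0\|_\infty+\|\varphi'-\varphi_0'\|_\infty\le C\varepsilon^p.\tag{25}$$

Start from $H_0=\chi(\tau)$ or $H_0=W\chi(\tau)$, and define

$$H_{j+1}=\frac SnW\frac{H_j}\tau-\mathcal D\Big(\frac{H_j}\tau\Big).$$

Applying (21) to $e^{itW}H_j/\tau$ gives $it\,E[e^{itW}H_j]=E[e^{itW}H_{j+1}]$.

Each $H_j$ vanishes for $\tau<\frac14$. It is a polynomial in $W$, $1/\tau$, derivatives of $\chi$ at $\tau$, and the variables $\mathcal D^l\tau$ and $\mathcal D^l(S/n)$. For $l\ge1$, $D^lS$ is $S$ times a combination of averages of monomials of degrees $1,\dots,l$. By Hölder's inequality, $|D^lS|\le C(S+\sqrt{SZ_{2l}})$. Then (23) and $v\le24nb^2$ give $\|\mathcal D^l(S/n)\|_p\le C\varepsilon^l$. Together with (24), this shows $E|H_j|\le C$. Hence, for every fixed $j$,

$$|\varphi_0(t)|+|\varphi_0'(t)|\le C|t|^{-j}.\tag{26}$$

**Low frequencies.** We truncate the cumulant series, a device of Rudzkis, Saulis and Statulevičius (see [DJS22]). Let $m$ be the least even integer with $m\ge\varepsilon^{-1/5}$, and put

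$$h(z)=\sum_{j=3}^m\frac{\lambda_jz^j}{j!},\qquad\mathcal M(z)=e^{z^2/2+h(z)},\qquad t_0=\frac{\sqrt m}{e^2}.$$

By (19), the $j$-th term of $h$ is at most $j!(C\varepsilon)^{j-2}|z|^j$. For $|z|\le\sqrt m$, consecutive bounds have ratio at most $C\varepsilon m^{3/2}\le\frac12$. So on this disc $|h(z)|\le C\varepsilon|z|^3\le1$, and the terms with $j>k$ sum to $O(\varepsilon^{k-1}|z|^{k+1})$.

By Cauchy's estimate, the $j$-th Taylor coefficient of $\mathcal M$ has modulus at most $e^mm^{-j/2}$. For $j\le m$ it equals $EW^j/j!$. Taylor's formula for $\varphi$, with remainder bounded through $EW^m$, shows that $\varphi(t)-\mathcal M(it)$ and its derivative are $O(me^{-m})$ for $|t|\le t_0$.

Write $\hat e_k(t)=e^{-t^2/2}\mathcal E(it)$, with $\mathcal E$ a polynomial. Expanding the exponential gives

$$|e^{h(z)}-\mathcal E(z)|\le C\varepsilon^{k-1}(1+|z|)^{k^2}\qquad(|z|\le\sqrt m).$$

Cauchy's estimate gives the same bound for the derivative on $|z|\le t_0$. Together with (25), this shows that $\varphi_0-\hat e_k$ and its derivative have $L^2$ norm $O(\varepsilon^{k-1})$ on $[-t_0,t_0]$.

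Outside this interval the same bound follows from (26) with $j=10k$, from the Gaussian decay of $\hat e_k$, and from $t_0\ge c\varepsilon^{-1/10}$. Finally, Cauchy–Schwarz and Plancherel give $\|f\|_1\le C(\|\hat f\|_2+\|\hat f'\|_2)$. Applying this to $f=p_0-e_k$ and using (25) proves (8). ∎

## 7 Tail Probabilities

We apply Section 5 with $\eta=1/(en)$, so that $\log(N/\eta)=L$ and $|g^\eta|\le2L$. Along the segment $\pi^t=(1-t)\pi+t/N$, $0<t\le\eta$, we have

$$|\ell_a|\le\log(N/t),\qquad\sum_a|\dot\pi_a^t|\le2,\qquad\sum_a\pi_a^t|\dot\ell_a|\le6.$$

Hence $I(\pi^t)$ has derivative of modulus at most $2\log(N/t)$, and $\sum_a\pi_a^t(\ell_a-\mu)^2$ has derivative $O(\log^2(N/t))$. Integrate over $t$, and note that centering at $\mu^\eta$ minimizes the mean square. This gives

$$|I-I^\eta|\le2L/n,\qquad nV_2^\eta\le v+CL^2\le C(n\sigma+L)^2.\tag{27}$$

Since $V_k^\eta\le(2L)^{k-2}V_2^\eta$, the smoothed form of (7) yields

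$$n^k|\kappa_k^\eta|\le C(k-1)!\,(100L)^{k-2}(n\sigma+L)^2.\tag{28}$$

Thus $\mathcal K(z)\le Cz^2(n\sigma+L)^2$ for real $|z|\le1/(200L)$. Chernoff's bound and (27) prove (10) for $y\ge\log2$. For smaller $y$ it is trivial.

For (11) we use the following result [DJS22, Theorem 2.1]. Let $Y$ have mean $0$, variance $1$, and cumulants bounded in modulus by $(j-2)!/\Delta^{j-2}$ for all $j\ge3$. Then for $0\le x\le c\Delta$, with absolute constants,

$$P(Y\ge x)=P(Z\ge x)\,e^{O(x^3/\Delta)}\big(1+O((1+x)/\Delta)\big).$$

Put $\delta=L/(n\sigma)\le c$, and let $W^\eta$ be the standardization of $I^\eta$. By (27), $I^\eta$ has standard deviation $\sigma(1+O(\delta))$, and $W=(1+O(\delta))W^\eta+O(\delta)$ holds surely. By (28), the cited result applies to $\pm W^\eta$ with $\Delta=c/\delta$. Taking complements covers $-1\le x\le0$ as well.

Passing from $W^\eta$ to $W$ moves the threshold by $O(\delta(1+x))$. This changes $\log P(Z\ge x)$ by $O(\delta(1+x)^2)$, and (11) follows. ∎

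## 8 Range of Validity

**Theorem 4: the estimates.** In the notation of Section 4, (14) gives $\rho/\alpha\le2q_a+yz/\nu^3$. By (13), $\sum_an_a\rho_a/\alpha_a\le\frac52A_2$.

Order the cells by size, breaking ties arbitrarily. At most $r+s-1$ cells are largest in their row or column. Every other cell with $n_a\ge\frac12$ has $y,z\ge n_a$, so that $\rho\ge\frac1{16}$ and $n_a/\alpha\ge\frac13$. Hence, for any prior,

$$v\ge\tfrac12A_2\ge\frac{\#\{a:n_a\ge\frac12\}-r-s+1}{240}.\tag{29}$$

Under the hypothesis of Theorem 4, the right side is $(r-1)(s-1)/240\ge rs/960$.

For $k\ge2$ we have $|y|^k/k!\le e^y+e^{-y}-2$. So for $B\ni a$,

$$E^a\Big|\log\frac{X_B}{n_B}\Big|^k\le k!\,E^a\Big[\frac{X_B}{n_B}+\frac{n_B}{X_B}-2\Big]=\frac{k!}{n_B}.\tag{30}$$

Now $g_a-\hat g_a$ equals $\sum_{B\ni a}^\pm\log(X_B/n_B)$ minus its mean under $E\sum_a\pi_a(\cdot)$. Minkowski's inequality gives

$$nE\sum_a\pi_a|g_a-\hat g_a|^k\le8^kk!\,rs.$$

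The case $k=2$ and (29) show that $c\hat v\le v\le C\hat v$. For $k\ge3$,

$$nV_k\le2^k\big(\hat b^{k-2}\hat v+8^kk!\,rs\big)\le k!\,(C\hat b)^{k-2}v.$$

Thus $b\le C\hat b$. This proves the estimates in Theorem 4. By Theorem 2, it also proves that $\hat b^2/\hat v\to0$ is sufficient.

**Theorem 4: necessity.** Suppose that $W$ tends to a standard Gaussian while $\hat b^2/\hat v$ stays away from zero along a subsequence. We may assume that $\hat v$ is bounded or tends to infinity. From $0<\psi(t+1)-\log t<1/t$ we have $|\mu-J|\le2rs/n\le4$.

If $\hat v$ is bounded, then so are $rs$ and $\max_a\hat g_a^2\le2\hat v$. Since $\sum_a\hat\pi_ae^{-\ell_a(\hat\pi)}=1$,

$$e^J=\sum_a\hat\pi_ae^{-\hat g_a}=1+O(K-J^2).$$

So $nJ$, $n\mu$ and $\mu/\sigma$ are bounded. But $W\ge-\mu/\sigma$, which excludes a Gaussian limit.

If $\hat v\to\infty$, then $n\to\infty$, because $\hat v\le2n+n\log^2(2n)$. Hence $F/(n\sigma)=SW/n$ also tends to a Gaussian. Let $a$ maximize $|\hat g_a|$. Since $n_a\hat g_a^2\le\hat v$, we may assume that $n_a$ and $\hat g_a/(n\sigma)$ have finite non-zero limits.

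Let $F^*$ be $F$ with $X_a$ replaced by the constant $n_a$. As $x_a$ moves from $n_a$ to $X_a$, the four quantities $\log(x_B/n_B)$, $B\ni a$, remain uniformly bounded in probability. This is because $\log(\Gamma_\alpha/\alpha)$ is tight over $\alpha\ge\frac12$. Integrating $\partial_aF=g_a$ gives

$$F=F^*+\hat g_a(X_a-n_a)+O_P(1),$$

with $F^*$ independent of $X_a$. Gamma characteristic functions have no zeros, so $F^*/(n\sigma)$ converges in law by Lévy's continuity theorem. The Gaussian law then has a non-degenerate Gamma convolution factor. This contradicts Cramér's decomposition theorem. ∎

**The logarithm in (9) is needed.** Take the $2\times2$ table with rows $(1,1)$ and $(1,n-3)$. Here $\hat b$, $\sqrt{\hat v}$ and $n\sigma$ are all of order $\log n$. By Theorem 4, no subsequence of $W$ is asymptotically standard Gaussian, although $n\sigma\to\infty$.

**The exponent in (8) is optimal.** Take $n_{ij}=n/(rs)$ and $d=(r-1)(s-1)$, so that $\varepsilon\le Cd^{-1/2}$. As $n\to\infty$, the quadratic Taylor expansion of $I$ shows that $2nI$ tends in law to $\chi_d^2$. By (19) all moments converge too, so $\lambda_j\to(j-1)!\,(2/d)^{(j-2)/2}$.

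In this limit $\|e_{k+1}-e_k\|_1$ is a positive constant times $d^{-(k-1)/2}$. The error of $e_{k+1}$ is $O(d^{-k/2})$. So for large $d$ the error of $e_k$ has exact order $d^{-(k-1)/2}$.

**Sparse tables need the true moments.** Take all $n_{ij}=1$ and $r=s\to\infty$. The second-order variance formula of [Hut01] gives $n\sigma^2\to\frac12$. For this table

$$F=\sum\nolimits_B^\pm\big[X_B\log(X_B/n_B)-X_B\big]-\mu S,\qquad\mu\to\psi(2).$$

By (4) and (30), each bracket has variance at most $2$. The rows, columns and whole table therefore contribute a term of variance $O(r)=o(n)$. The true limit is

$$n\sigma^2\to\mathrm{Var}\big[\Gamma_1\log\Gamma_1-(1+\psi(2))\Gamma_1\big]=2\zeta(2)-3\approx0.29.$$

For this reason Theorem 2 is stated with the exact cumulants. The exact mean and variance are available from [Hut01, WW95]. We give no closed form for $\lambda_3,\lambda_4,\dots$ in sparse tables, and we have not computed the constants $C_k$. When $\varepsilon$ is not small, as for a small table near independence, (8) carries no information. The bounds (6), (7) and (10) still apply there.
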